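# COMPUTING ALL OPTIMAL PARTIAL TRANSPORTS BY EXPONENTIAL BACKOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the OT-profile of two discrete mass distributions on $n$ points, which records the least cost of transporting each possible amount of mass. Phatak et al. (2023) showed that a profile with $K$ linear pieces can be computed in $\tilde O(n^2K)$ time. Their proof calls a fast maximum flow algorithm, and nearly all of its difficulty lies inside that call. We give an elementary proof whose only outside tools are Dijkstra's algorithm and balanced search trees. Augmenting paths are found by one rule: sample an edge across the current search cut, reset its weight to one if it can be traversed, and halve its weight otherwise. A short expectation calculation shows that this rule works. We need no interior point method, expander decomposition, sparsifier or dynamic tree.

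## 1 INTRODUCTION

Let $\mu$ and $\nu$ be mass distributions on a set $A$ of demand vertices and a set $B$ of supply vertices, with $|A|+|B|=n$. The masses $\mu_a,\nu_b$ are positive rationals with totals $U$ and $S\le U$. Every pair $(a,b)$ has a real cost $c(a,b)\ge0$. A *plan* is a function $\sigma:A\times B\to\mathbb R_{\ge0}$ whose sum over the edges at each vertex is at most the mass of that vertex. Its mass is $|\sigma|=\sum_e\sigma(e)$ and its cost is $w(\sigma)=\sum_e c(e)\sigma(e)$. The *OT-profile* is
$$\omega(\alpha)=\min\{w(\sigma):|\sigma|=\alpha\},\qquad \alpha\in[0,S].$$

Phatak et al. (2023, Theorem 3.6) compute $\omega$ in $\tilde O(n^2K)$ time, where $K$ is its number of linear pieces. They follow the primal-dual method (Ford & Fulkerson, 1962; Edmonds & Karp, 1972), with one shortest path computation and one maximum flow per piece. The flow problem cannot be avoided. Give cost $0$ to the edges of a bipartite graph and cost $1$ to all other pairs. Then $\omega(\alpha)=\max\{0,\alpha-F\}$, where $F$ is the largest mass that the graph can carry. So the case $K\le2$ already includes finding the size of a maximum bipartite matching in $\tilde O(n^2)$ time.

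All earlier solutions to this subproblem that we know rest on substantial machinery. Phatak et al. cite the interior point algorithm of Chen et al. (2022), which strictly gives $n^{2+o(1)}$. Polylogarithmic overhead is achieved by the interior point method of van den Brand et al. (2021), and by Wice (2026) through stochastic optimization over a congestion approximator. The combinatorial algorithm of Bernstein et al. (2025) takes $O(n^2\log^{19}n)$ time per bit of capacity. It uses weighted push-relabel, an expander hierarchy, a cut-matching game and link-cut trees.

The work closest to ours is Li (2026). Extending Karger & Levine (2015), Li reweights a residual graph until all its cuts are balanced, and then finds an augmenting path in a random sample. That algorithm loses a factor $n^{o(1)}$ and needs a dynamic sparsifier and a dynamic minimum ratio cut structure. Li & Wice (2026) also rely on the latter. We take from Li the idea of lowering the weights of edges that point the wrong way, paid for by a logarithmic potential.

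**Our Contributions:** We prove the theorem in full, including the flow subroutine.

- In Section 3, we reduce the profile to $2K$ maximum plan computations. This is the classical primal-dual method, and we claim no novelty for it.
- In Section 4, we compute a maximum plan by exponential backoff. Only the cut in front of the search is examined, and only the sampled edge is reweighted. The analysis of this rule, together with a small sampler, replaces the machinery above.

We count arithmetic operations. Multiplying all masses by a common denominator only rescales the profile, so we take them to be integers and let $L$ be the bit length of $U$. Our algorithm is always correct and takes $O(n^2KL\log^4n)$ expected time for arbitrary real costs. The original proof also uses randomization and depends on the bit length of the masses, through its flow routine, although its statement suppresses both. We absorb $L$ into $\tilde O(\cdot)$ in the same way and do not claim a bound independent of $L$. Even for the flow subproblem, the best such bound we know is essentially matrix multiplication time (Dadush et al., 2025).

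## 2 PRELIMINARIES

Consider plans supported on an edge set $E\subseteq A\times B$, with non-negative integer masses at the vertices. A plan is *maximum* if no plan on $E$ has larger mass. A vertex is *free* if the plan does not exhaust its mass. The *residual graph* of $\sigma$ has an arc $b\to a$ for every $(a,b)\in E$, and also the arc $a\to b$ when $\sigma(a,b)>0$.

An *augmenting path* is a simple residual path from a free supply vertex to a free demand vertex. To *augment* an integral plan along it, add $1$ on the arcs $b\to a$ and subtract $1$ on the arcs $a\to b$. This raises $|\sigma|$ by one and makes no new vertex free.

For a vertex set $R$, let $\partial R$ be the set of edges that *cross* $R$, meaning that exactly one end is in $R$. Such an edge is an *exit* if it has a residual arc leaving $R$. Given a second plan $\sigma^*$, define the outward flow of $\sigma^*-\sigma$ on $e=(a,b)\in\partial R$ by
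$$z_R(e)=\begin{cases}\sigma^*(e)-\sigma(e)&\text{if } b\in R,\\ \sigma(e)-\sigma^*(e)&\text{if } a\in R.\end{cases}$$
The two lemmas of this section are proved in Section 5.1.

**Lemma 2.1.** *Every edge with $z_R(e)>0$ is an exit. If $R$ contains all free supply vertices of $\sigma$ and no free demand vertex, then*
$$\sum_{e\in\partial R}z_R(e)\ge|\sigma^*|-|\sigma|.$$

Taking $R$ to be the set reachable from the free supply vertices shows that a plan with no augmenting path is maximum. Repeated augmentation therefore turns any integral plan into a maximum one.

To handle costs, we add two dummy vertices, as in Chapel et al. (2020). A demand vertex $s$ is joined to all of $B$, and a supply vertex $t$ to all of $A$, by edges of cost $0$. There is no edge $(s,t)$. We *extend* a plan by letting $\sigma(s,b)$ and $\sigma(a,t)$ be the unused masses at $b$ and $a$. Give $s$ the mass $S-\alpha$ and $t$ the mass $U-\alpha$. The extensions of plans of mass $\alpha$ are then exactly the plans of the extended graph that exhaust every vertex.

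Given dual weights $y$ on the extended graph, the *slack* of an edge is $r(a,b)=c(a,b)+y(b)-y(a)$. We call $y$ *feasible* if all slacks are non-negative. An edge is *admissible* if its slack is zero, and a plan is *tight* if its extension uses only admissible edges. Define the affine function
$$h_y(\alpha)=\sum_{a\in A}\mu_ay(a)-\sum_{b\in B}\nu_by(b)+(S-\alpha)y(s)-(U-\alpha)y(t).$$

**Lemma 2.2.** *If $y$ is feasible, then $\omega(\alpha)\ge h_y(\alpha)$ for all $\alpha\in[0,S]$. Equality holds if and only if there is a tight plan of mass $\alpha$.*

## 3 EXACT ALGORITHM

The algorithm keeps feasible weights $y$ and a tight integral plan $\sigma$.

**Initialization Step:** Set $y=0$ and $\sigma=0$. This plan is tight because the dummy edges cost nothing. While $|\sigma|<S$, execute a *phase* consisting of two steps.

**First step (Hungarian Search):** In the residual graph of the extended plan, give each arc the slack of its edge as length. Compute the distances $d$ from $s$ with Dijkstra's algorithm, and set $y\leftarrow y+d$.

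**Second step:** Compute a maximum plan on the admissible edges of $A\times B$, and let $\alpha'$ be its mass. Give $s$ and $t$ the masses $S-\alpha'$ and $U-\alpha'$, and compute an integral maximum plan on all admissible edges of the extended graph. Its restriction to $A\times B$ is the new $\sigma$.

The following lemma is proved in Section 5.2.

**Lemma 3.1.** *Each phase increases $|\sigma|$. At its end, $y$ is feasible and $\sigma$ has the largest mass among all tight plans.*

**Generating the OT-profile:** Let $\sigma_i$, $\alpha_i$ and $h_i$ be the plan, its mass and the function $h_y$ after phase $i$, with $\sigma_0=0$ and $\alpha_0=0$. The integers $\alpha_i$ increase, so they reach $S$. We output the polygonal line through the points $(\alpha_i,w(\sigma_i))$.

**Correctness of the OT-profile:** The proof of Lemma 3.1 shows that the first step keeps the current plan tight. Thus $\sigma_{i-1}$, $\sigma_i$ and their convex combinations are all tight at the end of phase $i$, and no plan of larger mass is. By Lemma 2.2,
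$$\omega=h_i\ \text{ on }[\alpha_{i-1},\alpha_i],\qquad \omega>h_i\ \text{ on }(\alpha_i,S].\tag{1}$$
So the output is $\omega$, and interpolating consecutive plans gives an optimal plan of every mass. Since every $h_i$ is a lower bound, $\omega=\max_ih_i$ is convex. It is also non-negative and zero at $0$, hence non-decreasing.

**Efficiency analysis:** By (1), each phase produces one whole linear piece, so there are exactly $K$ phases. A phase takes $O(n^2)$ time plus two maximum plan computations. Theorem 4.4 below bounds their cost and gives the main theorem.

**Theorem 3.2.** *The OT-profile is piecewise-linear, convex and non-decreasing. If it has $K$ pieces, it can be computed exactly in $O(n^2KL\log^4n)=\tilde O(n^2K)$ expected time.*

## 4 MAXIMUM PLAN ALGORITHM

In this section, the input is a bipartite graph with $n$ vertices, at most $n^2$ edges, and integer masses in $[0,2^L)$. Logarithms are to base $2$. The three lemmas are proved in Section 5.3.

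**Scaling demands and supplies:** As in Gabow (1985), we reveal the masses one bit at a time, in $L$ *stages*, starting from zero masses. A stage doubles every mass and adds $0$ or $1$ to it. It starts from twice the previous maximum plan.

This starting plan is within $n$ of the new maximum. Indeed, take any plan for the new masses. Removing at most one unit at each vertex and then halving gives a plan for the old masses. A stage therefore needs at most $n$ augmentations.

**Searching with backoff:** Let $M$ be the least power of two with $M\ge8n^3$. A *run* starts by giving every edge a *delay* $\ell_e=1$. An edge is *live* while $\ell_e<M$, and *dead* once $\ell_e=M$.

A run consists of *searches*, and delays carry over from one search to the next. A search sets $R$ to the set of free supply vertices and repeats the following *probe*.

> Pick a live edge $e\in\partial R$ with probability proportional to $1/\ell_e$.
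>
> - If $e$ is an exit, set $\ell_e\leftarrow1$ and add its outer end to $R$, with $e$ as parent edge.
> - Otherwise, set $\ell_e\leftarrow2\ell_e$.

When a free demand vertex enters $R$, we augment along the parent edges and begin a new search. The run ends when no live edge crosses $R$. The name of the rule comes from the retransmission scheme of Metcalfe & Boggs (1976).

**Lemma 4.1.** *A run probes an exit at most $n^2$ times, and makes $O(n^2\log n)$ probes in total.*

**Lemma 4.2.** *With probability at least $1/2$, a run ends with a maximum plan.*

The idea behind Lemma 4.2 is as follows. An edge is picked with probability proportional to $1/\ell_e$, and its delay then changes by about $\ell_e$. So all delays across the cut drift at about the same speed, down on exits and up elsewhere. By Lemma 2.1, the flow still to be routed leaves $R$ at least as much as it enters. Its total delay therefore stays small, and its edges stay live.

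**Sampling a crossing edge:** We partition the live edges into *groups*. The edges of a group $H$ share one delay $\ell_H$. Each of its $2|H|$ edge ends lies inside or outside $R$. Call the side with fewer ends the *small side*, breaking ties arbitrarily, and let $x_H\le|H|$ be its number of ends. To draw an edge, repeat the following *trial* until it returns one.

1. Pick a group $H$ with probability proportional to $x_H/\ell_H$. Pick a uniformly random end on its small side, and let $e$ be the edge of that end.
2. Independently, with probability $1/x_H$, *split* $H$. The edges with both ends on the small side become a new group, and the edges of $H\cap\partial R$ are removed and inserted again.
3. If $e\in\partial R$, return $e$.

If at any point all $x_H$ are zero, no live edge crosses $R$ and the run ends.

Insertions follow a binary counter. Each group has a *level* in $\{0,\dots,J\}$, where $J=\lceil\log n^2\rceil$, and splitting preserves levels. At the $i$-th insertion, let $j\le J$ be largest such that $2^j$ divides $i$. Collect the new edge and all edges at levels at most $j$, and *regroup* them at level $j$, with one group for each delay. A run begins by inserting all edges. After a probe, the probed edge is deleted and, if still live, inserted with its new delay.

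Sampling from the smaller side goes back to Henzinger & King (1999), and the counter to Bentley & Saxe (1980). Similar levels are used for dynamic expander decompositions by Bernstein et al. (2020). Here the random splits remove any need for the groups to be expanders.

**Lemma 4.3.** *The trials draw edges with the distribution required by the probes, and a run takes $O(n^2\log^4n)$ expected time.*

**Efficiency analysis:** After each run, a breadth-first search tests for an augmenting path in $O(n^2)$ time. If one exists, we make another run from the current plan, which is still within $n$ of maximum. By Lemma 4.2, each of the $L$ stages takes at most two runs in expectation.

**Theorem 4.4.** *An integral maximum plan can be computed in $O(n^2L\log^4n)$ expected time.*

The bound $\tilde O(n^2K)$ also holds with high probability. Abort any run that exceeds four times the bound on its expected time. Each run still succeeds with probability at least $1/4$, so by a Chernoff bound $O(KL+\log n)$ runs complete all $2KL$ stages.

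## 5 APPENDIX

### 5.1 DETAILS FOR SECTION 2

**Proof of Lemma 2.1:** Let $e=(a,b)$ have $z_R(e)>0$. If $b\in R$, the arc $b\to a$ leaves $R$. If $a\in R$, then $\sigma(e)>\sigma^*(e)\ge0$, so the arc $a\to b$ exists and leaves $R$.

Let $\Delta(v)$ be the sum of $\sigma^*-\sigma$ over the edges at $v$. If $v$ is not free, then $\Delta(v)\le0$. This applies to all of $A\cap R$ and $B\setminus R$. Since edges inside $R$ cancel,
$$\sum_{e\in\partial R}z_R(e)=\sum_{b\in B\cap R}\Delta(b)-\sum_{a\in A\cap R}\Delta(a)\ge\sum_{b\in B}\Delta(b)=|\sigma^*|-|\sigma|.\qquad\square$$

**Proof of Lemma 2.2:** The extension of a plan of mass $\alpha$ exhausts every vertex. Summing $c(a,b)=r(a,b)+y(a)-y(b)$ against it gives
$$w(\sigma)=h_y(\alpha)+\sum_e r(e)\sigma(e).$$
The last sum is non-negative, and is zero exactly when $\sigma$ is tight. The minimum defining $\omega(\alpha)$ is attained by compactness. $\square$

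### 5.2 PROOFS OF SECTION 3

**Proof of Lemma 3.1:** *First step.* All distances are finite. Indeed, since $|\sigma|<S$, there is an arc from $s$ to a free supply vertex, and from there to all of $A$. Every vertex of $B\cup\{t\}$ has positive mass, so it has an incoming arc from $A\cup\{s\}$.

The new slack $r(a,b)+d(b)-d(a)$ is non-negative by the triangle inequality. If $\sigma(a,b)>0$, both arcs exist and have length zero, so $d(a)=d(b)$ and the slack stays zero. Thus $y$ is feasible and $\sigma$ remains tight.

The new slack is also zero on every edge of a simple shortest path from $s$ to $t$. Removing $s$ and $t$ from this path leaves an augmenting path of admissible edges. Hence $\alpha'>|\sigma|$.

*Second step.* By the definition of $\alpha'$, no tight plan has larger mass. For the analysis only, augment $\sigma$ within the admissible edges of $A\times B$ until its mass is $\alpha'$. No vertex becomes free, so no new dummy edge is used and the plan stays tight.

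The admissible edges of the extended graph therefore carry a plan that exhausts every vertex. Every maximum plan on those edges must then exhaust every vertex too. So the computed plan is the extension of a tight plan of mass $\alpha'$. $\square$

### 5.3 PROOFS OF SECTION 4

**Proof of Lemma 4.1:** There are at most $n+1$ searches, and each adds at most $n-1$ vertices to $R$. So at most $n^2$ probes find an exit. The sum $\sum_e\log\ell_e$ starts at zero and never exceeds $n^2\log M$. Probing an exit lowers it by at most $\log M$, and every other probe raises it by one. Hence there are at most $2n^2\log M$ other probes. $\square$

**Proof of Lemma 4.2:** Fix a maximum plan $\sigma^*$ obtained from the starting plan by at most $n$ augmentations. Throughout the run, $|\sigma^*(e)-\sigma(e)|\le2n$ for every edge. Define
$$Z=\sum_e|\sigma^*(e)-\sigma(e)|\,\ell_e.$$
Initially $Z\le n^2$. It changes in three ways, where $\ell_e$ denotes the delay before the probe.

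- Probing an exit $e$ changes $Z$ by $|z_R(e)|(1-\ell_e)\le2n-z_R(e)\ell_e$.
- Probing any other edge $e$ changes $Z$ by $|z_R(e)|\ell_e=-z_R(e)\ell_e$, since $z_R(e)\le0$ by Lemma 2.1.
- An augmentation raises $Z$ by at most $n$. Its edges have delay $1$, because they were reset during this search and have not crossed $R$ since.

There are at most $n^2$ probes of exits and at most $n$ augmentations. As $n^2+2n^3+n^2\le4n^3$, at every moment
$$Z\le4n^3-\sum_{\text{probes so far}}z_R(e)\,\ell_e.\tag{2}$$

Call a state *bad* if some dead edge has $\sigma(e)\ne\sigma^*(e)$. By integrality, a bad state has $Z\ge M$. Stop the process at the first bad state, or at the end of the run if there is none.

Consider a probe made before the stop, and let $W$ be the sum of $1/\ell_e$ over the live edges of $\partial R$. Dead edges have $z_R(e)=0$. Given the past, the term that this probe adds to the sum in (2) thus has expectation
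$$\sum_{\text{live }e\in\partial R}\frac{1}{W\ell_e}\,z_R(e)\,\ell_e=\frac1W\sum_{e\in\partial R}z_R(e)\ge0,$$
by Lemma 2.1. The number of probes is bounded, so (2) gives $\mathbb E[Z]\le4n^3\le M/2$ at the stop. By Markov's inequality, a bad state occurs with probability at most $1/2$.

If none occurs, then at the end of the run every edge of $\partial R$ is dead and has $z_R(e)=0$. Lemma 2.1 gives $|\sigma|\ge|\sigma^*|$. $\square$

**Proof of Lemma 4.3:** *Distribution.* A live crossing edge $e$ has exactly one end on the small side of its group. A trial therefore returns it with probability $(1/\ell_e)\big/\sum_H(x_H/\ell_H)$. Whatever the current groups are, this is proportional to $1/\ell_e$.

*Insertions.* An insertion at level $j$ regroups at most $2^j$ edges. For $j=J$, this holds because there are at most $n^2$ edges. For $j<J$, the levels up to $j$ were empty $2^j$ insertions earlier. Hence $I$ insertions regroup at most $\sum_{j\le J}(I/2^j)2^j=(J+1)I$ edges in total.

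*Splits.* Let $I$ be the number of insertions in the run, and let $X$ be the sum of $x_H$ over all splits. Give each edge end in a group $H$ the potential $\log(2|H|)\ge1$. In a split, each of the $x_H$ ends on the small side is either removed or moved to a group of at most half the size. So it loses at least one unit. Potential rises only through regrouping, by $O(\log n)$ per regrouped edge. Thus
$$X=O(I\log^2n).\tag{3}$$

*Trials.* Condition on a trial picking a group $H$ with $k$ crossing edges. Its expected contribution to $X$ is $1$. The expected number of edges that it inserts again is $k/x_H$, which is also the probability that it returns an edge. Summing these non-negative quantities over all trials gives
$$\mathbb E[\#\text{trials}]=\mathbb E[X],\qquad \mathbb E[\#\text{insertions caused by splits}]=\mathbb E[\#\text{probes}].$$
By Lemma 4.1, $\mathbb E[I]\le n^2+2\,\mathbb E[\#\text{probes}]=O(n^2\log n)$. By (3), both $X$ and the number of trials have expectation $O(n^2\log^3n)$. This count includes the final trials, made when no live edge crosses $R$, so the run ends almost surely.

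*Implementation.* A balanced search tree with subtree sums supports updates and weighted sampling in $O(\log n)$ time. Keep the groups in one such tree, with the integer weights $Mx_H/\ell_H$. For each group, keep its vertices inside and outside $R$ in two trees, weighted by degree in the group, and keep its edges at each vertex in a further tree. Each vertex lists the groups that it meets.

Choosing the edge in a trial takes $O(\log n)$ time, and so does adding an edge to a group or removing one. Apart from the insertions it causes, a split touches only the at most $x_H$ edges that meet the small side. All of this takes $O(n^2\log^4n)$ expected time.

Finally, groups with the same level and delay are vertex-disjoint, since regrouping, splitting and deletion all preserve this property. Each vertex therefore meets $O(\log^2n)$ groups, and moving it into or out of $R$ takes $O(\log^3n)$ time. The at most $n+1$ searches make $O(n^2)$ such moves, and the augmentations take $O(n^2)$ time in total. $\square$
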